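\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bT}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ut}{\underline\tau}
\newcommand{\ot}{\overline\tau}

\title{Optimal trade execution with deterministic time-varying liquidity:\\
which order book shapes always have a single barrier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

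\begin{abstract}
In a block-shaped order book with deterministic time-varying liquidity, a single barrier separates the states in which a buyer should wait from those in which she should trade. We determine the shapes and recovery laws to which this theorem of Fruth, Sch\"oneborn and Urusov extends. We consider buy-only strategies on a finite horizon and positive continuous shapes that satisfy a mild integrability condition. If price impact decays exponentially, the barrier exists for all depth and resilience profiles if and only if the logarithm of the order density is concave in the logarithm of the distance from the unaffected price. We give the corresponding criterion for nonlinear recovery. Under the criterion we obtain formulas for the barrier and for an optimal strategy, for any upper semicontinuous depth that is positive at the deadline. If the criterion fails, suitable continuous depths and constant resiliences produce buy regions with arbitrarily many components.
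\end{abstract}

\section{Introduction}

The liquidity available to a large trader follows predictable calendar patterns \cite{CRS}. It is also spread unevenly over prices: average order books are hump-shaped rather than flat \cite{BMP}. Fruth, Sch\"oneborn and Urusov \cite{FSU} built the first of these features into the block-shaped model of Obizhaeva and Wang \cite{OW}. Their main theorem says that the execution problem has \emph{wait region--buy region (WR-BR) structure}. Given the time and the current price impact, the trader should buy immediately exactly when her outstanding order exceeds a barrier. They prove this on every time grid, and in continuous time for every continuous positive depth.

In this paper we find all shapes for which such a theorem holds. The book has density $q_sf(p)$ at time $s$ and distance $p$ from the unaffected ask price. The price impact $D$ recovers at speed $\rho_sh(D)$. All parameters are deterministic, and the trader only buys. Under the regularity conditions of Assumption~\ref{ass}, WR-BR structure holds for every depth $q$ and resilience $\rho$ if and only if $(f,h)$ satisfies a log-concavity condition (Theorem~\ref{main}). For twice continuously differentiable $f$ and $h$ the condition reads
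\begin{equation}\label{diff}
\Big(\frac{(fh)'}{f}\Big)'\le-\frac{\min(h',0)^2}{4h}.
\end{equation}
For exponential recovery, $h(p)=p$, it says that the elasticity $pf'(p)/f(p)$ is nonincreasing. Under the condition we solve the problem explicitly (Theorem~\ref{suff}), and the optimal strategy is unique if $h$ is nondecreasing. This covers block, power-law and gamma-shaped books with exponential recovery, in discrete and continuous time at once.

If the condition fails, a larger order can be a reason to stop buying. As the order grows, the trader may switch to a different plan for her later purchases. The marginal cost can drop at the switch, and an immediate purchase is then no longer worthwhile. For every pair $(f,h)$ that violates the condition, we construct continuous positive depths and constant resiliences for which buying and waiting alternate any prescribed number of times as the order grows (Theorem~\ref{nec}). With exponential recovery this already happens for $f(p)=1+\epsilon p$, however small $\epsilon>0$ is.

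The closest earlier work treats either general depth or general shape. Bank and Fruth \cite{BF} solve the block-shaped problem for upper semicontinuous depth by means of concave envelopes. They also allow an infinite horizon, which we do not. Alfonsi, Fruth and Schied \cite{AFS}, Alfonsi and Schied \cite{AS} and Predoiu, Shaikhet and Shreve \cite{PSS} study general shapes with constant depth. Alfonsi and Infante Acevedo \cite{AI} combine general shapes with a twice continuously differentiable depth. They optimize over strategies that may buy and sell, so their solution answers the buy-only problem only under inequalities that link depth, resilience and their derivatives. To our recollection, monotone elasticity already occurs among the sufficient hypotheses in \cite{AS,AI}. Our contribution is to show that it suffices without any link between depth and resilience, and that it is necessary. Random liquidity is studied in \cite{FSU2}, where it is shown that it can destroy the barrier in a block-shaped book, and for general shapes in \cite{CHLP}. Our counterexamples involve no randomness.

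Several of our tools are borrowed. In the block case, our level coordinate is the logarithm of the variable used in \cite[Proposition~3.2]{BF}. Slicing a monotone control problem into one timing problem per level is a classical device, see for example \cite{BK}. The monotonicity of the best times is an argument in the style of Topkis \cite{Top}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:prep} defines the buy and wait regions and states the characterization. Its two directions are proved in Sections~\ref{sec:suff} and~\ref{sec:nec}. Examples follow in Section~\ref{sec:ex} and closing remarks in Section~\ref{sec:con}. The appendix contains two compactness arguments.

\section{Model description}\label{sec:model}

Our starting point is the reduced problem of \cite[Section~4]{FSU}. Strategies are deterministic and consist of purchases, and prices are measured from the unaffected ask price.

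\subsection{Limit order book and price impact}

A block order at time $s$ that moves the price impact from $\de$ to $\de'>\de$ acquires $q_s\int_\de^{\de'}f(p)\,dp$ shares and costs $q_s\int_\de^{\de'}pf(p)\,dp$. While the trader is inactive, $dD_s=-\rho_sh(D_s)\,ds$.

\begin{assumption}[Basic assumptions on $f$, $h$, $q$ and $\rho$]\label{ass}
The following holds throughout.
\begin{itemize}
\item The \emph{shape} $f$ and the \emph{recovery law} $h$ are continuous functions $(0,\infty)\to(0,\infty)$, and $H(p):=\int_1^p du/h(u)$ maps $(0,\infty)$ onto $\R$. With
\[
\pi:=H^{-1},\qquad g:=(fh)\circ\pi,\qquad \bar g(z):=\sup_{u\le z}g(u),
\]
we have $\int_{-\infty}^0\bar g(z)\,dz<\infty$.
\item A \emph{liquidity profile} consists of a horizon $T\in(0,\infty)$, an upper semicontinuous depth $q\colon[0,T]\to[0,\infty)$ with $q_T>0$, and an integrable resilience $\rho\colon[0,T]\to(0,\infty)$.
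\end{itemize}
\end{assumption}

For $h(p)=p$ we have $\pi(z)=e^z$ and $g(z)=e^zf(e^z)$. The integrability condition then holds if $f(p)=O(p^{-\alpha})$ near $0$ for some $\alpha<1$. The book may contain only finitely many shares. Discrete trading time is the case in which $q$ vanishes off a finite grid.

Put $r_s:=\int_0^s\rho_u\,du$ and $H(0):=-\infty$. The \emph{level} $Z_s:=H(D_s)+r_s$ is constant while the trader is inactive and rises when she buys. Since $\pi'=h\circ\pi$, raising it from $z$ to $z+dz$ at time $s$ buys $W(s,z)\,dz$ shares at the price $P(s,z)$, where
\[
W(s,z):=q_s\,g(z-r_s),\qquad P(s,z):=\pi(z-r_s).
\]
The price $P$ is strictly decreasing in $s$ and strictly increasing in $z$. Moreover,
\begin{equation}\label{dom}
W(s,z)\le(\max q)\,\bar g(z),
\end{equation}
and the right-hand side is integrable on every half-line $(-\infty,M)$.

\subsection{Optimization problem}

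We describe a strategy by the time at which it passes each level. Fix an initial time $t\in[0,T]$ and an initial impact $\de\ge0$, and let $z_0:=H(\de)+r_t$. A \emph{schedule} is a nondecreasing map
\[
\tau\colon(z_0,\infty)\to[t,T]\cup\{\infty\}
\]
such that $q_{\tau(z)}>0$ for almost every $z$ with $\tau(z)<\infty$. The value $\infty$ means that the level is never bought, and we set $W(\infty,z)=P(\infty,z)=0$. Schedules that agree almost everywhere are identified. The volume and the cost of $\tau$ are
\[
X(\tau):=\int_{z_0}^\infty W(\tau(z),z)\,dz,\qquad
J(\tau):=\int_{z_0}^\infty P(\tau(z),z)\,W(\tau(z),z)\,dz.
\]
The level path $Z$ is the generalized inverse of $\tau$, and the number of shares bought before time $s$ is $\Theta_s=\int_{\{\tau<s\}}W(\tau(z),z)\,dz$. The \emph{value function} and the \emph{capacity} are
\[
U(t,\de,x):=\inf\{J(\tau):X(\tau)=x\},\qquad \bar x=\bar x(t,\de):=\sup_\tau X(\tau),
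\]
with $\inf\emptyset=\infty$. If $\int_1^\infty f=\infty$, then $\bar x=\infty$. Cutting schedules off at a finite level shows that $U(t,\de,x)<\infty$ for $x<\bar x$. Conversely, a schedule that stops at a finite level has volume less than $\bar x$, because further levels can be bought at time $T$.

\begin{remark}[The block-shaped book]\label{block}
Let $f\equiv1$, $h(p)=p$ and $q=1/K$. Then $Y:=e^Z=e^rD$ satisfies $dY_s=K_se^{r_s}d\Theta_s$, and
\[
J=\frac12\int_{[t,T]}q_se^{-2r_s}\,d(Y_s^2)=\int_{[t,T]}\Big(D_s+\frac{K_s}2\Delta\Theta_s\Big)d\Theta_s .
\]
This is the problem of \cite{FSU}.
\end{remark}

\section{Preparations and main result}\label{sec:prep}

\subsection{Buy and wait regions}

The following adapts \cite[Definitions~5.2 and~5.3]{FSU}. A general shape has no scaling property, so the barrier depends on $\de$ as well as on $t$.

\begin{definition}[WR-BR structure]
The \emph{buy region} $Br(t,\de)$ consists of those $x\in(0,\bar x)$ for which there is $\de'>\de$ such that $\xi:=q_t\int_\de^{\de'}f(p)\,dp$ lies in $(0,x)$ and
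\begin{equation}\label{br}
U(t,\de,x)=q_t\int_\de^{\de'}pf(p)\,dp+U(t,\de',x-\xi).
\end{equation}
The rest of $[0,\bar x)$ is the \emph{wait region}. We say that $U$ has \emph{WR-BR structure} if for all $(t,\de)$ there is a \emph{barrier} $c=c(t,\de)\in[0,\bar x]$ with $(c,\bar x)\subset Br(t,\de)\subset[c,\bar x)$.
\end{definition}

A schedule \emph{starts with a block} if it equals $t$ on a nonempty interval $(z_0,z')$. The inequality ``$\le$'' in \eqref{br} always holds, by concatenation. Hence $x\in(0,\bar x)$ belongs to the buy region if some optimal schedule for $x$ starts with a block. The converse is true if the infimum on the right of \eqref{br} is attained.

\subsection{The criterion}

For $\la>0$ define $k_\la(z):=g(z)(\la-\pi(z))$, $z\in\R$. This function is positive for $z<H(\la)$ and negative for $z>H(\la)$. Our criterion is
\begin{equation}\tag{LC}\label{LC}
\log k_\la\text{ is concave on }(-\infty,H(\la))\text{ for every }\la>0.
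\end{equation}

\begin{theorem}[Characterization of WR-BR structure]\label{main}
For $f$ and $h$ as in Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}[(i)]
\item Condition \eqref{LC} holds.
\item $U$ has WR-BR structure for every liquidity profile.
\item $U$ has WR-BR structure whenever $T=1$, $\rho$ is constant and $q$ is continuous and positive.
\item $U$ has WR-BR structure whenever $T=1$, $\rho$ is constant and $q$ vanishes outside three dates.
\item $U(t,\de,\cdot)$ is convex on $(0,\bar x)$ for every liquidity profile and all $(t,\de)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{suff} shows that (i) implies the other four statements. Theorem~\ref{nec} shows that all four fail if (i) fails. We first record more convenient forms of the criterion.

\begin{proposition}[Equivalent forms of the criterion]\label{forms}\mbox{}
\begin{enumerate}[(a)]
\item Condition \eqref{LC} implies that $\log g$ is concave. If $h$ is nondecreasing, the converse holds, and every $\log k_\la$ is then strictly concave.
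\item For $h(p)=p$, condition \eqref{LC} holds if and only if $z\mapsto\log f(e^z)$ is concave.
\item For $f,h\in C^2$, condition \eqref{LC} is equivalent to \eqref{diff}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $k_\la/\la\to g$ as $\la\to\infty$. If $h$ is nondecreasing, then $\pi$ is convex and strictly increasing, so $\log(\la-\pi)$ is strictly concave. Part (b) is a special case.

(c) With $p=\pi(z)$ and $u=1/(\la-p)$, the derivative of $\log k_\la$ at $z$ is $(fh)'/f-hu$, evaluated at $p$. Differentiating in $p$, we see that \eqref{LC} means $((fh)'/f)'\le h'u+hu^2$ for all $p,u>0$. The infimum over $u$ is the right-hand side of \eqref{diff}.
\end{proof}

\section{WR-BR structure and optimal strategies}\label{sec:suff}

Fix a liquidity profile and a state $(t,\de)$. Suppose that each share is worth $\la>0$ to the trader. The largest surplus she can draw from level $z$ is
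\[
m(\la,z):=\max_{s\in[t,T]}W(s,z)\,(\la-P(s,z))^+ .
\]
The maximum exists by upper semicontinuity. Since $q_T>0$, it is positive exactly for $z<e_\la:=H(\la)+r_T$. For such $z$ let $\cT(\la,z)$ be the compact set of maximizers, and put
\[
\ut_\la(z):=\min\cT(\la,z),\qquad \ot_\la(z):=\max\cT(\la,z).
\]
For $z\ge e_\la$ put $\ut_\la(z)=\ot_\la(z):=\infty$. Under \eqref{LC} these maps are schedules (Lemma~\ref{mono}). We write
\[
X^-(\la):=X(\ot_\la),\qquad X^+(\la):=X(\ut_\la),\qquad X^\pm(0):=0,\qquad X^\pm(\infty):=\bar x.
\]
If $t<T$ and $q_t>0$, we also define
\begin{equation}\label{Lambda}
\Lambda(z):=P(t,z)+\sup_{s\in(t,T]}\frac{W(s,z)\,\big(P(t,z)-P(s,z)\big)}{\big(W(t,z)-W(s,z)\big)^+},
\qquad \la_*:=\inf_{z>z_0}\Lambda(z),
\end{equation}
where a positive number divided by zero is $\infty$.

\begin{theorem}[Optimal strategy and barrier]\label{suff}
Let Assumption~\ref{ass} and \eqref{LC} hold.
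\begin{enumerate}[(a)]
\item For each $x\in(0,\bar x)$ there is exactly one $\la=\la(x)\in(0,\infty)$ with $X^-(\la)\le x\le X^+(\la)$. For a suitable $b\in[z_0,e_\la]$, the schedule that equals $\ut_\la$ below $b$ and $\ot_\la$ from $b$ on is optimal for $x$, and
\begin{equation}\label{value}
U(t,\de,x)=\la x-\int_{z_0}^\infty m(\la,z)\,dz .
\end{equation}
On $(0,\bar x)$, the function $U(t,\de,\cdot)$ is convex and continuously differentiable with derivative $\la(x)$.
\item $U$ has WR-BR structure. The barrier is $0$ if $t=T$ and $\bar x$ if $q_t=0$. In all other cases, $c(t,\de)=X^-(\la_*)$ if the infimum in \eqref{Lambda} is attained, and $c(t,\de)=X^+(\la_*)$ if it is not.
\item If $h$ is nondecreasing, then $X^-=X^+$, the optimal schedule for each $x\in(0,\bar x)$ is unique, and $Br(t,\de)=(c(t,\de),\bar x)$.
\end{enumerate}
\end{theorem}

In the setting of Remark~\ref{block}, parts (b) and (c) give the WR-BR statements of \cite[Theorems~6.1 and~7.7]{FSU}. The proof needs two lemmas. The first shows that the best times for the individual levels come in the right order. The second shows that they produce every order size.

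\begin{lemma}[Monotonicity of the best times]\label{mono}\mbox{}
\begin{enumerate}[(a)]
\item Let $\la<\la'$, $z<e_\la$, $s\in\cT(\la,z)$ and $s'\in\cT(\la',z)$. Then $W(s',z)\ge W(s,z)$ and $s'\le s$.
\item Under \eqref{LC}, the maps $\ut_\la$ and $\ot_\la$ are schedules. If $\log k_\la$ is strictly concave, they agree outside a countable set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $W,P$ for the values at $(s,z)$ and $W',P'$ for those at $(s',z)$. Adding
\[
W(\la-P)\ge W'(\la-P')\quad\text{and}\quad W'(\la'-P')\ge W(\la'-P)
\]
gives $W'\ge W>0$. If $s'>s$, then $P'<P<\la$, which contradicts the first inequality.

(b) Let $z<z'<e_\la$, $s\in\cT(\la,z)$ and $s'\in\cT(\la,z')$, and suppose that $s'<s$. The points $z-r_{s'}$ and $z'-r_s$ lie strictly between $z-r_s$ and $z'-r_{s'}<H(\la)$, and the two pairs have the same sum. By \eqref{LC},
\begin{equation}\label{tp}
q_{s'}k_\la(z-r_{s'})\cdot q_sk_\la(z'-r_s)\ \ge\ q_sk_\la(z-r_s)\cdot q_{s'}k_\la(z'-r_{s'})=m(\la,z)\,m(\la,z').
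\end{equation}
The two factors on the left are positive and at most $m(\la,z)$ and $m(\la,z')$, respectively. Hence $s'\in\cT(\la,z)$ and $s\in\cT(\la,z')$. This is impossible if $s=\ut_\la(z)$ or if $s'=\ot_\la(z')$, so both maps are nondecreasing. The depth is positive at every maximizer, so they are schedules.

Under strict concavity the inequality in \eqref{tp} would be strict, so $s'<s$ cannot occur at all. The intervals $(\ut_\la(z),\ot_\la(z))$ are then disjoint, and only countably many are nonempty.
\end{proof}

\begin{lemma}[Every order size has a multiplier]\label{mult}
Assume \eqref{LC}. For $0<\la<\la'<\infty$,
\begin{equation}\label{order}
X^-(\la)\le X^+(\la)\le X^-(\la')<\infty,
\end{equation}
and the middle inequality is strict if $e_{\la'}>z_0$. Each $x\in(0,\bar x)$ lies in $[X^-(\la),X^+(\la)]$ for exactly one $\la\in(0,\infty)$, and this $\la$ depends continuously on $x$.
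\end{lemma}

\begin{proof}
For $s\in\cT(\la,z)$ we have
\begin{equation}\label{Wm}
W(s,z)=\frac{m(\la,z)}{\la-P(s,z)},
\end{equation}
which decreases in $s$. Together with Lemma~\ref{mono}(a) and \eqref{dom}, this gives \eqref{order}. Strictness comes from the additional levels between $\max(z_0,e_\la)$ and $e_{\la'}$.

Fix $z<e_\la$, and let $\la_n\to\la$ and $s_n\in\cT(\la_n,z)$. The function $m(\cdot,z)$ is Lipschitz and $q$ is upper semicontinuous, so every limit point of $(s_n)$ lies in $\cT(\la,z)$. By Lemma~\ref{mono}(a), $s_n\to\ut_\la(z)$ if all $\la_n>\la$, and $s_n\to\ot_\la(z)$ if all $\la_n<\la$. By \eqref{Wm}, $W(s_n,z)$ converges to the value of $W$ at the limit. A level $z>e_\la$ is not bought for large $n$. Dominated convergence now shows that $X^+$ is right-continuous and $X^-$ is left-continuous.

As $\la\to0$ we have $e_\la\to-\infty$, so $X^+(\la)\to0$. Every schedule $\tau$ that stops at a finite level satisfies
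\[
\la X^-(\la)\ge\int_{z_0}^\infty m(\la,z)\,dz\ge\la X(\tau)-J(\tau),
\]
so $X^-(\la)\to\bar x$ as $\la\to\infty$. Thus $\la(x):=\inf\{\la:X^+(\la)\ge x\}$ lies in $(0,\infty)$ and has the required property. Since $x>0$ forces $e_\la>z_0$, uniqueness follows from the strictness in \eqref{order}. Finally, $\la(\cdot)$ is nondecreasing and its range is the interval $\{\la>0:e_\la>z_0\}$. It is therefore continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{suff}]
(a) For every $\la>0$ and every schedule of finite volume,
\begin{equation}\label{dual}
J(\tau)\ge\la X(\tau)-\int_{z_0}^\infty m(\la,z)\,dz .
\end{equation}
Equality holds if and only if $\tau(z)\in\cT(\la,z)$ for almost all $z<e_\la$ and $\tau(z)=\infty$ for almost all $z>e_\la$. Take $\la=\la(x)$. The spliced map in the statement is a schedule because $\ut_\la\le\ot_\la$, and it gives equality in \eqref{dual}. Its volume moves continuously from $X^-(\la)$ to $X^+(\la)$ as $b$ runs from $z_0$ to $e_\la$, so it equals $x$ for some $b$. This proves optimality and \eqref{value}. By \eqref{dual}, $\la(x)$ is a subgradient of $U(t,\de,\cdot)$ at $x$. Since it is continuous in $x$, the last assertion follows.

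(b) The cases $t=T$ and $q_t=0$ are immediate. Otherwise, $\ut_\la(z)=t$ means that $\la>P(t,z)$ and
\[
\big(W(t,z)-W(s,z)\big)\big(\la-P(t,z)\big)\ge W(s,z)\big(P(t,z)-P(s,z)\big)\quad\text{for all }s\in(t,T].
\]
We have $\Lambda(z)>P(t,z)$ because $q_T>0$. Therefore
\begin{equation}\label{thr}
\ut_\la(z)=t\quad\Longleftrightarrow\quad\la\ge\Lambda(z).
\end{equation}

Let $x\in Br(t,\de)$ and $\la=\la(x)$. Take $\de'$ from \eqref{br} and put $z':=H(\de')+r_t$. Insert \eqref{value} on the left of \eqref{br}, and apply \eqref{dual} for the state $(t,\de')$ on the right. This yields
\[
\int_{z_0}^{z'}W(t,z)(\la-P(t,z))\,dz\ge\int_{z_0}^{z'}m(\la,z)\,dz .
\]
The two integrands must agree almost everywhere, and the first vanishes for at most one $z$. By \eqref{thr}, $\la(x)\ge\Lambda(z)$ for some $z>z_0$.

Conversely, suppose that $\la(x)>\Lambda(z)$ for some $z>z_0$. Then \eqref{thr} and Lemma~\ref{mono}(a) give $\ot_{\la(x)}(z)=t$, so the optimal schedule from (a) starts with a block. The same is true if $\la(x)=\Lambda(z)$ and $x>X^-(\la(x))$, because then $b>z_0$.

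If the infimum in \eqref{Lambda} is not attained, we conclude that
\[
Br(t,\de)=\{x:\la(x)>\la_*\}=(X^+(\la_*),\bar x).
\]
If it is attained and finite, then $(X^-(\la_*),\bar x)\subset Br(t,\de)\subset[X^-(\la_*),\bar x)$. If $\la_*=\infty$, the buy region is empty.

(c) By Proposition~\ref{forms}(a) and Lemma~\ref{mono}(b), $\cT(\la,z)$ is a singleton for almost every $z<e_\la$. Hence $X^-=X^+$, and the equality case of \eqref{dual} gives uniqueness. For the last claim we may assume $t<T$ and $q_t>0$. For $s>t$, the ratio $W(s,z)/W(t,z)$ is nondecreasing in $z$ because $\log g$ is concave. So is $P(t,z)-P(s,z)$, because $\pi$ is convex. Thus $\Lambda-P(t,\cdot)$ is nondecreasing, and $\Lambda$ is strictly increasing where it is finite. A finite infimum in \eqref{Lambda} is therefore never attained, and the buy region is open.
\end{proof}

\section{Failure of WR-BR structure}\label{sec:nec}

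We now show that every violation of \eqref{LC} is exposed by some liquidity profile.

\begin{theorem}[Alternating buy and wait regions]\label{nec}
Let $f$ and $h$ satisfy Assumption~\ref{ass} but not \eqref{LC}. Let $N\ge1$ and $T=1$. Then there are a constant resilience, a continuous positive depth $q$, an impact $\de>0$ and order sizes
\[
0<x_1<y_1<\dots<x_N<y_N<\bar x(0,\de)
\]
such that $x_i\in Br(0,\de)$ and $y_i\notin Br(0,\de)$ for all $i$, and $U(0,\de,\cdot)$ is not convex on $(0,\bar x)$. If $fh$ is locally Lipschitz, $q$ can be chosen infinitely differentiable. For $N=1$ one can instead choose $q$ to vanish outside three dates.
\end{theorem}

We first find two dates on which plans with different volumes earn the same maximal surplus. Widely separated copies of this pair create several wells in the graph of $x\mapsto U(0,\la,x)-\la x$. We then show that each well meets both the buy region and the wait region. We work with $\rho\equiv1$, so that $r_s=s$, and rescale time at the end.

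Given $\la,a,\theta>0$, write $k:=k_\la$ and $\zeta:=H(\la)$. Consider depth $1$ at time $0$, depth $\theta$ at time $a$, and no initial impact. Suppose that the levels below $b\in[-\infty,\zeta]$ are bought at time $0$, and those between $b$ and $\zeta+a$ at time $a$. The surplus $\la X-J$ and the volume are then
\[
\sigma(b):=\int_{-\infty}^bk(z)\,dz+\theta\int_b^{\zeta+a}k(z-a)\,dz,\qquad
v(b):=\int_{-\infty}^bg(z)\,dz+\theta\int_b^{\zeta+a}g(z-a)\,dz .
\]
Let $\sigma^*:=\max\sigma$, $B:=\{\sigma=\sigma^*\}$ and $V:=v(B)$. The set $V\subset(0,\infty)$ is compact.

\begin{lemma}[A tie between two dates]\label{tie}
If \eqref{LC} fails, then $\la,a,\theta$ can be chosen so that $V$ has at least two points and empty interior.
\end{lemma}

\begin{proof}
For some $\la_0$, the continuous function $\log k_{\la_0}$ is not midpoint concave. So there are $a>0$ and $z_1<H(\la_0)-a$ such that $\phi_\la(z):=k_\la(z)/k_\la(z-a)$ satisfies $\phi_\la(z_1)<\phi_\la(z_1+a)$ for $\la=\la_0$, and hence for all nearby $\la$.

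For $z<z'$, the equation $\phi_\la(z)=\phi_\la(z')$ reads $k_\la(z)k_\la(z'-a)=k_\la(z')k_\la(z-a)$. Both sides are quadratic polynomials in $\la$. They differ at $\la=\pi(z')$, so there are at most two solutions. We can thus fix $\la$ near $\la_0$ such that $\phi:=\phi_\la$ is injective on the rationals below $\zeta$. On $(-\infty,\zeta)$, the function $\phi$ is then constant on no interval, and it is not nonincreasing.

Define a continuous, strictly increasing function $\Psi$ on a compact interval by
\[
\Psi\Big(\int_{-\infty}^bk(z-a)\,dz\Big):=\int_{-\infty}^bk(z)\,dz,\qquad b\in[-\infty,\zeta].
\]
Its derivative at the point corresponding to $b$ is $\phi(b)$, so $\Psi$ is not concave. Its concave envelope is therefore affine on a nondegenerate interval at whose endpoints it touches $\Psi$. Let $\theta>0$ be the slope there. Both endpoints maximize $\Psi(u)-\theta u$, which is $\sigma$ up to a constant. So $B$ has at least two points. It contains no interval, because $\sigma'(z)=k(z-a)(\phi(z)-\theta)$.

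The function $\omega(z):=1/(\la-\pi(z-a))$ is positive, increasing and bounded on $(-\infty,\zeta]$, and $v'(z)=g(z)-\theta g(z-a)>\omega(z)\sigma'(z)$. For $b<b'$ in $B$, integration by parts gives
\[
v(b')-v(b)>\int_b^{b'}\omega\,d\sigma=\int_b^{b'}(\sigma^*-\sigma)\,d\omega\ge0 .
\]
Hence $v$ maps the compact set $B$ homeomorphically onto $V$, and the claim follows.
\end{proof}

We fix these $\la,a,\theta$ from now on. The next lemma says that the tie survives when the dates are replaced by narrow peaks of depth. A \emph{piece} in a compact time window $I$ is a nondecreasing map $\tau\colon A\to I$, where $A$ is a possibly empty interval of levels. For a depth $Q$ on $I$, its volume and surplus are
\[
X_Q(\tau):=\int_AQ(\tau(z))\,g(z-\tau(z))\,dz,\qquad S_Q(\tau):=\int_AQ(\tau(z))\,k(z-\tau(z))\,dz .
\]

\begin{lemma}[Stability]\label{stab}
Consider one of the following two settings.
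\begin{enumerate}[(a)]
\item $I=[0,1]$, $Q=1_{\{0\}}$, $S^*=0$, $V^*=\{0\}$, and only pieces with $A\subset(\zeta,\infty)$ are allowed.
\item $I=[-1,a+1]$, $Q=1_{\{0\}}+\theta1_{\{a\}}$, $S^*=\sigma^*$, $V^*=V$, and all pieces are allowed.
\end{enumerate}
Let $Q^j\ge0$ be uniformly bounded Borel functions on $I$ with $\limsup_jQ^j(s_j)\le Q(s)$ whenever $s_j\to s$. Then every sequence of pieces satisfies $\limsup_jS_{Q^j}(\tau^j)\le S^*$. If $S_{Q^j}(\tau^j)\to S^*$, then the distance from $X_{Q^j}(\tau^j)$ to $V^*$ tends to zero.
\end{lemma}

The proof is in Appendix~\ref{app}. We call a depth \emph{regular} if $\bT:=\{q>0\}$ is closed and the restriction of $q$ to $\bT$ is continuous. For a regular depth, finite infima of the costs are attained (Lemma~\ref{compact}).

\begin{lemma}[Each well meets both regions]\label{well}
Let $q$ be regular with $q_0=1$, let $\rho\equiv1$, and consider the state $(t,\de)=(0,\la)$, so that $z_0=\zeta$. Suppose that $\kappa>0$ and $\ell>\pi(\zeta+\kappa)$ satisfy
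\begin{equation}\label{steep}
q_s\,k_\ell(z-s)\le k_\ell(z)\qquad\text{for all }s\in[0,T],\ z\in[\zeta,\zeta+\kappa].
\end{equation}
Suppose also that $0\le\alpha<\beta<\infty$ and that a schedule $\tau^0$ with $X(\tau^0)\in(\alpha,\beta)$ satisfies
\begin{equation}\label{walls}
J(\tau^0)-\mu X(\tau^0)<U(0,\la,x)-\mu x\qquad\text{for }x\in\{\alpha,\beta\},\ \mu\in\{\la,\ell\}.
\end{equation}
Then $(\alpha,\beta)$ meets both the buy region and the wait region.
\end{lemma}

\begin{proof}
For $\mu\in\{\la,\ell\}$, call a schedule \emph{$\mu$-minimal} if it minimizes $J-\mu X$ among the schedules with volume in $[\alpha,\beta]$. Such a schedule $\tau$ exists by Lemma~\ref{compact}. It is optimal for its own volume, which lies in $(\alpha,\beta)$ by \eqref{walls}.

We use the following observation twice. Let $(\tau_b)$ be a family of schedules, indexed by an interval, that contains $\tau$. Suppose that $X(\tau_b)$ is continuous in $b$ and that $J-\mu X$ is nowhere larger on the family than at $\tau$. By \eqref{walls}, $X(\tau_b)$ cannot reach $\alpha$ or $\beta$. So every $\tau_b$ is $\mu$-minimal.

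First we postpone expensive purchases. Let $\vartheta(z):=\min\{s\in\bT:P(s,z)\le\mu\}$, with $\min\emptyset=\infty$. This map is nondecreasing and equals $\infty$ for large $z$. For $b\in[\zeta,\infty]$, let $\tau_b$ equal $\tau$ below $b$ and $\max(\tau,\vartheta)$ from $b$ on. This changes $\tau$ only at levels bought at a price above $\mu$. At almost all changed levels, the integrand $W(P-\mu)$ of $J-\mu X$ passes from a positive to a nonpositive value. By the observation $\tau_\zeta$ is $\mu$-minimal, so these levels form a null set. Thus \emph{a $\mu$-minimal schedule pays no price above $\mu$}. In particular it stops at a finite level, and its volume is less than $\bar x$.

Let $y$ be the volume of a $\la$-minimal schedule. If $y$ were in the buy region, then by Lemma~\ref{compact} some optimal schedule for $y$ would start with a block. It would be $\la$-minimal and would pay prices above $\de=\la$. So $y$ is in the wait region.

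Next we bring purchases forward. Let $\tau$ be $\ell$-minimal. For $b\in[\zeta,\zeta+\kappa]$, let $\tau_b$ equal $0$ below $b$ and $\tau$ from $b$ on. By \eqref{steep} and the positivity of $k_\ell$ on $[\zeta,\zeta+\kappa]$, this does not increase $J-\ell X$. So $\tau_{\zeta+\kappa}$ is $\ell$-minimal. It starts with a block, and hence its volume is in the buy region.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nec}]
Take $n=2N-1$ if $V$ is finite and $n=1$ otherwise. By Lemma~\ref{tie}, the compact set $V_n:=V+\dots+V$ with $n$ summands has at least $2N$ points and empty interior. Choose
\[
0=\alpha_0<u_1<\alpha_1<\dots<u_{2N}<\alpha_{2N}\qquad\text{with }u_i\in V_n,\ \alpha_i\notin V_n .
\]

\emph{Step 1: a sequence of profiles.} For each integer $j>\max(1,2/a)$ put $\ell_j:=\la+1/j$. Choose $\kappa_j>0$ with $\pi(\zeta+\kappa_j)<\ell_j$, and let
\[
\gamma_j(s):=\min_{z\in[\zeta,\zeta+\kappa_j]}\frac{k_{\ell_j}(z)}{k_{\ell_j}(z-s)},\qquad s\ge0 .
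\]
This function is continuous and positive, and $\gamma_j(0)=1$. It tends to infinity as $s\to\infty$, because $g$ vanishes at $-\infty$. Choose $L_j\ge j+a+2$ such that $\gamma_j>\max(1,\theta)$ on $[L_j-1,\infty)$. Put $T_j:=nL_j+a$, and choose $\epsilon_j\in(0,1/j)$ with
\begin{equation}\label{small}
\epsilon_j\int_\zeta^{H(\la+1)+T_j}\bar g(z)\,dz\le\frac1j .
\end{equation}
We give weight $1$ to the dates $0,L_j,\dots,nL_j$ and weight $\theta$ to the dates $L_j+a,\dots,nL_j+a$. Let $q^j$ be a regular depth on $[0,T_j]$ such that
\begin{itemize}
\item $q^j$ equals the weight at each date and does not exceed it within distance $1/j$ of that date,
\item $q^j\le\epsilon_j$ at all other times,
\item $q^j\le\gamma_j$ everywhere, so that \eqref{steep} holds for $\ell_j$ and $\kappa_j$.
\end{itemize}
We may take $q^j$ continuous and positive. If $fh$ is locally Lipschitz, then $\gamma_j(s)\ge1-C_js$ near $0$ for some constant $C_j$, and $q^j$ can also be taken smooth. Alternatively, we may let $q^j$ vanish off the dates, of which there are three when $N=1$. Let $U_j$ be the value function for $q^j$ and $\rho\equiv1$. All schedules below start from the state $(0,\la)$.

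\emph{Step 2: for $u\in V_n$ there are schedules $\tau^j$ with $X(\tau^j)\to u$ and $\la X(\tau^j)-J(\tau^j)\to n\sigma^*$.} Write $u=\sum_{i=1}^nv(b_i)$ with $b_i\in B$. Put $\zeta_0:=\zeta$ and $\zeta_i:=\zeta+iL_j+a$ for $1\le i\le n$. Buy a level $z\in(\zeta_{i-1},\zeta_i]$ at time $iL_j$ if $z<iL_j+b_i$, and at time $iL_j+a$ otherwise. Buy nothing above $\zeta_n$. After shifting levels and times by $iL_j$, the $i$th part is the plan that defines $\sigma(b_i)$ and $v(b_i)$, with the levels below $\zeta_{i-1}-iL_j$ removed. This bound tends to $-\infty$, which proves the claim.

\emph{Step 3: for $\alpha\in[0,\infty)\setminus V_n$ we have $\liminf_j\big(U_j(0,\la,\alpha)-\la\alpha\big)>-n\sigma^*$.} Otherwise, along a subsequence, there are schedules of volume $\alpha$ whose surplus $\la X-J$ has lower limit at least $n\sigma^*$. Split each of them according to the disjoint time windows
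\[
[0,1]\qquad\text{and}\qquad[iL_j-1,\,iL_j+a+1],\quad i=1,\dots,n,
\]
and the remaining times. Here $q^j$ is extended by zero beyond $T_j$. Lemma~\ref{stab}(a) applies to the first window. After a shift by $iL_j$, Lemma~\ref{stab}(b) applies to each of the others. At the remaining times, \eqref{small} shows that at most $1/j$ shares are bought at prices below $\la+1$. The volume $X'$ and the surplus $S'$ from these times therefore satisfy
\[
S'\le\frac{\la+1}j-X' .
\]
So the upper limits of the $n+2$ contributions to the surplus are at most $0,\sigma^*,\dots,\sigma^*,0$. These bounds add up to $n\sigma^*$, so each contribution converges to its bound. Consequently $X'$ and the volume in the first window tend to $0$, and the volume in each other window approaches $V$. Since $V_n$ is closed, $\alpha\in V_n$. This is a contradiction.

\emph{Step 4: conclusion.} By Steps 2 and 3, and since $\ell_j\to\la$, condition \eqref{walls} holds for all $2N$ intervals $(\alpha_{i-1},\alpha_i)$ once $j$ is large. Fix such a $j$ and put $\de:=\la$. Lemma~\ref{well} provides a point $x_i$ of the buy region in $(\alpha_{2i-2},\alpha_{2i-1})$ and a point $y_i$ of the wait region in $(\alpha_{2i-1},\alpha_{2i})$.

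The schedules of Step 2 for $u_1$ and $u_2$ have volumes in $(0,\bar x)$ on either side of $\alpha_1$. At both volumes, $U_j(0,\la,x)-\la x$ is smaller than at $\alpha_1$. Hence $U_j(0,\la,\cdot)$ is not convex. Finally, the profile with $T=1$, $\rho\equiv T_j$ and $q_s:=q^j_{sT_j}$ has the same value function and buy region at time $0$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Examples}\label{sec:ex}

For continuously differentiable $f$ we write $\eta(p):=pf'(p)/f(p)$.

\begin{example}[Exponential recovery of the price]
Let $h(p)=p$. By Proposition~\ref{forms}(b), the criterion asks that $\eta$ be nonincreasing. It holds for $f(p)=p^\alpha e^{-\beta p}$ with $\alpha>-1$ and $\beta\ge0$, which is hump-shaped if $\alpha,\beta>0$. For the family $f(p)=(1+p)^{-\alpha}$ considered in \cite[Section~7]{AFS}, it holds exactly when $\alpha\ge0$. The shapes $1$ and $\epsilon p$, where $\epsilon>0$, both satisfy the criterion, but their sum does not.
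\end{example}

\begin{example}[Exponential depth]
Let $h(p)=p$, let $\eta$ be nonincreasing, let $\rho$ be constant, and let $q_s=q_0e^{-\nu\rho s}$ with $\nu\in\R$. Take $t<T$ and $\de>0$. With $p=P(s,z)$ we have
\[
W(s,z)(\la-p)=q_0e^{-\nu z}\,p^{1+\nu}f(p)(\la-p).
\]
For $p<\la$, the logarithm of this expression is strictly concave in $\log p$. So time $t$ is best for level $z$ exactly when $p=P(t,z)$ satisfies $p<\la$ and $1+\nu+\eta(p)\ge p/(\la-p)$. By \eqref{thr},
\[
\la_*=\de+\frac{\de}{(1+\nu+\eta(\de))^+}.
\]
If $1+\nu+\eta(\de)\le0$, the buy region is empty. Otherwise the schedule $\ut_{\la_*}$ keeps the impact at $\de$ and ends with a block that lifts it to $\la_*$. Hence
\[
c(t,\de)=\rho\,\de f(\de)\int_t^Tq_s\,ds+q_T\int_\de^{\la_*}f(p)\,dp .
\]
For $f\equiv1$, the ratio $c(t,\de)/\de$ is the barrier of \cite[Examples~9.5 and~9.6]{FSU}.
\end{example}

\begin{example}[Block shape with nonlinear recovery]
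Let $f\equiv1$, and let $h\in C^1$ satisfy Assumption~\ref{ass}. Then $(\log g)'=h'\circ\pi$. A positive concave function on $(0,\infty)$ is nondecreasing. By Proposition~\ref{forms}(a), WR-BR structure therefore holds for all liquidity profiles if and only if $h$ is concave.
\end{example}

\begin{example}[Exponential recovery of the volume]
Suppose that $F(p):=\int_0^pf$ is finite and unbounded, and let $h=F/f$. Then $F(D)$ decays at rate $\rho$, and $g(z)=F(1)e^z$. Since $\la\log(1-\pi/\la)\to-\pi$ as $\la\to\infty$, condition \eqref{LC} holds exactly when $\pi$ is convex, that is, when $\log F$ is concave. In model~V of \cite{AI}, it is $qF(D)$ that decays, at a rate $\tilde\rho$. This corresponds to $\rho=\tilde\rho+q'/q$. So Theorem~\ref{suff} solves the buy-only version of that model whenever $\log F$ is concave and $\tilde\rho+q'/q>0$.
\end{example}

\section{Conclusion}\label{sec:con}

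Within Assumption~\ref{ass}, one condition on the shape and the recovery law decides whether buy-only execution has a single barrier for all deterministic liquidity profiles. When it holds, each level of the book can be timed separately, and this gives formulas for the strategy and the barrier. When it fails, three trading dates suffice to break the structure, and continuous depths allow arbitrarily many alternations between buying and waiting. Our counterexamples use strong resilience and sharply peaked depth. A particular profile may still have a barrier when the condition fails, and we have not characterized such profiles.

\appendix
\section{Compactness arguments used in Section~\ref{sec:nec}}\label{app}

We use Helly's theorem in the following form: a sequence of nondecreasing maps from an interval into a compact subset of $[-\infty,\infty]$ has a pointwise convergent subsequence.

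\begin{lemma}[Compactness for regular depth]\label{compact}
Let $q$ be regular, and let $(\tau^j)$ be schedules from the same state with bounded costs. Then there is a schedule $\tau$ such that, along a subsequence, $X(\tau^j)\to X(\tau)$ and $J(\tau)\le\liminf_jJ(\tau^j)$.
\end{lemma}

\begin{proof}
The left-continuous versions of the $\tau^j$ take values in the compact set $\bT\cup\{\infty\}$, on which $W(\cdot,z)$ and $P(\cdot,z)$ are continuous. Let $\tau$ be the pointwise limit of a subsequence. Fatou's lemma gives the inequality for the costs. By \eqref{dom}, the volumes bought below any fixed level $M$ converge. For every schedule, the volume bought above $M$ is at most $J/\pi(M-r_T)$. As $M\to\infty$, this tends to zero uniformly over $\tau$ and the $\tau^j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stab}]
We first show that every allowed piece satisfies
\begin{equation}\label{exact}
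S_Q(\tau)\le S^*,\qquad\text{with equality only if }X_Q(\tau)\in V^* .
\end{equation}
In setting (a) this holds because $k<0$ on $(\zeta,\infty)$. In setting (b), choose $b_0\in[-\infty,\infty]$ with $z\le b_0$ on $\{\tau=0\}$ and $z\ge b_0$ on $\{\tau=a\}$, and put $b:=\min(b_0,\zeta)$. The sign pattern of $k$ gives $S_Q(\tau)\le\sigma(b)$. Equality requires $\{\tau=0\}=(-\infty,b)$ and $\{\tau=a\}=(b,\zeta+a)$ up to null sets, and then $X_Q(\tau)=v(b)$. This proves \eqref{exact}.

It suffices to prove the lemma along a further subsequence of any given subsequence. Extend each $\tau^j\colon A^j\to I$ to a nondecreasing map $\R\to I$. We may assume that $\tau^j\to\tau$ pointwise and that $1_{A^j}\to1_A$ almost everywhere, for an allowed interval $A$. Put
\[
w_j(z):=1_{A^j}(z)\,Q^j(\tau^j(z))\,g(z-\tau^j(z)),\qquad d_j(z):=\la-\pi(z-\tau^j(z)),
\]
and define $w$ and $d$ in the same way from $A$, $Q$ and $\tau$. Then $d_j\to d$ and $\limsup_jw_j\le w$ almost everywhere. Moreover, $w_j\le C\bar g(\cdot+1)$ for a constant $C$, and $d_j^+\le\la$ vanishes above $\zeta+\max I$. By dominated convergence,
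\begin{equation}\label{fatou}
\int(w_jd_j^+-wd^+)^+\,dz\to0 .
\end{equation}

Consider the piece $\hat\tau(z):=\max(\tau(z),z-\zeta)$ on $A\cap(-\infty,\zeta+\max I)$. It agrees with $\tau$ where $d>0$. Elsewhere it equals $z-\zeta$, and $Q(z-\zeta)=0$ for all but finitely many $z$. Hence
\[
S_Q(\hat\tau)=\int wd^+\,dz,\qquad X_Q(\hat\tau)=\int_{\{d>0\}}w\,dz .
\]
Since $S_{Q^j}(\tau^j)=\int w_jd_j\,dz$, the first assertion follows from \eqref{fatou} and \eqref{exact}.

Now suppose that $S_{Q^j}(\tau^j)\to S^*$. Then $S_Q(\hat\tau)=S^*$, so $X_Q(\hat\tau)\in V^*$. Also $\int w_jd_j^-\to0$ and $\int w_jd_j^+\to\int wd^+$. Together with \eqref{fatou}, this gives $w_jd_j\to wd^+$ in $L^1$, and along a subsequence almost everywhere. Therefore $w_j\to w1_{\{d>0\}}$ almost everywhere on $\{d\ne0\}$. The same holds on $\{d=0\}$, where $\tau(z)=z-\zeta$ and so $w=0$ almost everywhere.

Let $M:=H(\la+1)+\max I$. Above $M$ we have $w_j\le w_jd_j^-$, so the volume bought there tends to zero. Below $M$, dominated convergence applies. Thus $X_{Q^j}(\tau^j)\to X_Q(\hat\tau)\in V^*$.
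\end{proof}

\begin{thebibliography}{99}
\bibitem{AFS} A.~Alfonsi, A.~Fruth and A.~Schied, Optimal execution strategies in limit order books with general shape functions, \emph{Quantitative Finance} 10 (2010), 143--157.
\bibitem{AI} A.~Alfonsi and J.~Infante Acevedo, Optimal execution and price manipulations in time-varying limit order books, \emph{Applied Mathematical Finance} 21 (2014), 201--237.
\bibitem{AS} A.~Alfonsi and A.~Schied, Optimal trade execution and absence of price manipulations in limit order book models, \emph{SIAM Journal on Financial Mathematics} 1 (2010), 490--522.
\bibitem{BK} F.~M.~Baldursson and I.~Karatzas, Irreversible investment and industry equilibrium, \emph{Finance and Stochastics} 1 (1997), 69--89.
\bibitem{BF} P.~Bank and A.~Fruth, Optimal order scheduling for deterministic liquidity patterns, \emph{SIAM Journal on Financial Mathematics} 5 (2014), 137--152; arXiv:1310.3077.
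\bibitem{BMP} J.-P.~Bouchaud, M.~M\'ezard and M.~Potters, Statistical properties of stock order books: empirical results and models, \emph{Quantitative Finance} 2 (2002), 251--256.
\bibitem{CHLP} E.~Chevalier, Y.~Hafsi, V.~Ly Vath and S.~Pulido, Optimal execution under liquidity uncertainty, arXiv:2506.11813.
\bibitem{CRS} T.~Chordia, R.~Roll and A.~Subrahmanyam, Market liquidity and trading activity, \emph{Journal of Finance} 56 (2001), 501--530.
\bibitem{FSU} A.~Fruth, T.~Sch\"oneborn and M.~Urusov, Optimal trade execution and price manipulation in order books with time-varying liquidity, \emph{Mathematical Finance} 24 (2014), 651--695. Numbering refers to arXiv:1109.2631.
\bibitem{FSU2} A.~Fruth, T.~Sch\"oneborn and M.~Urusov, Optimal trade execution in order books with stochastic liquidity, \emph{Mathematical Finance} 29 (2019), 507--541.
\bibitem{OW} A.~Obizhaeva and J.~Wang, Optimal trading strategy and supply/demand dynamics, \emph{Journal of Financial Markets} 16 (2013), 1--32.
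\bibitem{PSS} S.~Predoiu, G.~Shaikhet and S.~Shreve, Optimal execution in a general one-sided limit-order book, \emph{SIAM Journal on Financial Mathematics} 2 (2011), 183--212.
\bibitem{Top} D.~M.~Topkis, Minimizing a submodular function on a lattice, \emph{Operations Research} 26 (1978), 305--321.
\end{thebibliography}

\end{document}
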